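# Asymptotics of the extrinsic graph Laplacian at a removable singularity: a sharp ambient dimension for flat metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pal showed that the extrinsic graph Laplacian has its classical limit at a removable isolated singularity, under the extra assumption that the embedding also extends across the point. We determine how far this assumption can be dropped when the metric is Euclidean near the point and the test functions are intrinsically $C^3$. Let $d\ge2$ be the dimension and $D$ the ambient dimension. If $D\le 2d-1$, the assumption is unnecessary. This follows from a removable singularity theorem with no growth hypothesis: a smooth isometric immersion of a flat punctured ball extends smoothly if $D\le 2d-2$, and is a cone plus a smooth map if $D=2d-1$. If $D\ge 2d$, the operator can outgrow any prescribed rate $o(t^{-d/2-1})$. It can also have the same leading $t^{-1/2}$ term as at a non-removable angular singularity. For curved $C^{2,\alpha}$ metrics, we show that blow-up already occurs in codimension one.

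## 1. Introduction

### 1.1. The extrinsic graph Laplacian and its limit

Let $(M,g)$ be a Riemannian manifold of dimension $d\geq 2$, let $F:M\to\mathbb R^D$ be an isometric embedding, and let $p$ be a probability density on $M$. The expectation of the Gaussian graph Laplacian built from ambient distances between sample points is
$$
L_tf(x)=\frac1{t^{d/2+1}}\int_M e^{-|F(x)-F(y)|^2/t}\,\big(f(x)-f(y)\big)\,p(y)\,d\mathrm{vol}_g(y).
$$
Since $F$ is $1$-Lipschitz, it extends continuously to the metric completion $\widetilde M$. The formula therefore makes sense for all $x\in\widetilde M$.

**Smooth points.** At an interior point of a smooth submanifold, for $f\in C^3$ and $p\in C^2$,
$$
L_tf(x)=-\frac{\pi^{d/2}}2\Big(\langle\nabla f(x),\nabla p(x)\rangle_g+\tfrac12p(x)\Delta_gf(x)\Big)+O(\sqrt t),\qquad t\downarrow0. \tag{1}
$$
See Belkin and Niyogi (2008), Hein, Audibert and von Luxburg (2007), and, for this remainder, Pal and Tewodrose (2025). The geometric input is that squared chords and squared geodesic distances differ only at fourth order. Xu and Singer (2025) carry this argument over to more general distances.

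**Singular points.** Terms of order $t^{-1/2}$ appear at boundaries, edges and kinks (Belkin, Que, Wang and Zhou, 2012; Pal and Tewodrose, 2025). Pal (2025, Theorem 1.16) found such a term at the non-removable point singularities created by an angular conformal factor. His Remark 1.19 proposes it as a way to tell these from removable singularities. Dias (2026) studies $L^p$ convergence on singular completions for an operator built from intrinsic distances.

### 1.2. Singularities in question: removable for the metric

Pal (2025, Theorem 1.6) proves (1) at an isolated singularity under two assumptions:

1. The hypotheses of Smith and Yang (1992) hold, so that $g$ extends as a $C^{2,\alpha}$ metric.
2. The completed manifold is again an embedded Riemannian submanifold of $\mathbb R^D$.

We call the second the *embedding assumption*. It is motivated there by a round cone (Remark 1.7), but that cone has an angle defect and already violates the first assumption. This leaves open whether the second is needed.

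Points at positive ambient distance from $F(x)$ contribute exponentially little to $L_tf(x)$, so we work locally. Let $B\subset\mathbb R^d$ be the open unit ball, $M=B\setminus\{0\}$ and $x=0$.

**Definition 1.1 (admissible embeddings).** An *admissible embedding* is a continuous injective map $F:\overline B\to\mathbb R^D$ with $F(0)=0$ such that:

- $F$ is a smooth immersion on $\overline B\setminus\{0\}$, up to and slightly beyond $\partial B$;
- the induced metric $g$ extends across $0$ as a $C^{2,\alpha}$ Riemannian metric, for some $\alpha\in(0,1)$.

It is *flat* if $g$ is the Euclidean metric. Unless stated otherwise, $f\in C^3(\overline B)$ and $p\in C^2(\overline B)$.

A $C^{2,\alpha}$ metric has Hölder continuous curvature, and its small metric balls are discs with no geodesic loop at the centre. Thus admissible embeddings satisfy the first of Pal's assumptions. Only the second is in question.

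### 1.3. Main results

For flat metrics there are two regimes.

**Regime A ($D\le2d-1$).** The metric controls the embedding, and (1) always holds.

**Regime B ($D\ge 2d$).** The expansion (1) can fail, by as much as the trivial bound allows.

**Theorem 1.2 (Isolated singularities of flat immersions).** *Let $d\ge2$ and let $F:\overline B\setminus\{0\}\to\mathbb R^D$ be a smooth isometric immersion of the Euclidean metric. Translate it so that its continuous extension has $F(0)=0$.*

*(i) If $D\le2d-2$, then $F$ is smooth on $\overline B$. Moreover, for every $k\geq2$,*
$$
\sup_{|y|\le1/4}|\nabla^kF|\le c(d,k)\sup_{1/4\le|y|\le1}|\nabla^kF| .
$$

*(ii) If $D\le 2d-1$, then $F=C+H$. Here $H$ is smooth on $\overline B$ with $H(0)=0$ and $dH_0=0$, and $C$ is a smooth isometric immersion of $\mathbb R^d\setminus\{0\}$ with $C(ry)=rC(y)$ for $r>0$.*

**Theorem 1.3 (Asymptotics without the embedding assumption).** *Let $F$ be a flat admissible embedding with $D\le2d-1$.*

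*(i) The expansion (1) holds at $x=0$.*

*(ii) Put $m=\int_{\mathbb S^{d-1}}C\,d\sigma$. For every ambient test function $\varphi\in C^1(\mathbb R^D)$,*
$$
\sqrt t\,L_t(\varphi\circ F)(0)\to-\tfrac12\Gamma\big(\tfrac{d+1}2\big)\,p(0)\,\langle\nabla\varphi(0),m\rangle .
$$
*Furthermore, $m=0$ if and only if $F$ is smooth at $0$.*

For every admissible embedding, dominated convergence gives the trivial bound $L_tf(0)=o(t^{-d/2-1})$. With one more ambient dimension, nothing better is true.

**Theorem 1.4 (Arbitrarily fast blow-up).** *Let $d\geq 2$, and let $\omega$ be a positive function with $\omega(t)\to0$ as $t\downarrow0$. There is a flat admissible embedding in $\mathbb R^{2d}$ such that, for the uniform density and $f(y)=|y|^2$,*
$$
|L_tf(0)|\ge\omega(t)\,t^{-d/2-1}\qquad\text{for all small }t .
$$

Hence (1) holds for all flat admissible embeddings in $\mathbb R^D$ **if and only if $D\le 2d-1$**.

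**Theorem 1.5 (A removable singularity with the signature of a non-removable one).** *For every $d\ge2$ there is a flat admissible embedding in $\mathbb R^{2d}$ such that, for all $f$ and $p$,*
$$
\sqrt t\,L_tf(0)\to\tfrac13(2\pi)^{(d-1)/2}\,p(0)\,\partial_1f(0).
$$

This is the limit given by Pal (2025, Theorem 1.16) for the angular conformal factor $\Psi_1(\Theta)=-a\Theta_1$ with a suitable $a>0$. So, without the embedding assumption, the $t^{-1/2}$ term does not show that the metric is singular.

Finally, flatness cannot be omitted from Theorem 1.3(i).

**Theorem 1.6 (Curved metrics).** *Let $d\ge2$, let $f(y)=y_1$, and let $p$ be uniform.*

*(i) For $0<\alpha<1$ and $\alpha/2<b<1/2$, there is an admissible embedding in $\mathbb R^{d+1}$ with $g\in C^{2,\alpha}$ such that $t^{1/2-b}L_tf(0)$ has a nonzero limit.*

*(ii) There is an admissible embedding in $\mathbb R^{d+3}$ with real-analytic $g$ such that $\sqrt t\,L_tf(0)$ has a nonzero limit.*

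Thus, in the full generality of Pal's theorem, the embedding assumption cannot be dropped in any positive codimension. We do not determine the least codimension of blow-up for curved $C^\infty$ metrics.

**Remark 1.7 (Earlier work on flat immersions).** For homogeneous $F$, Theorem 1.2(i) is the theorem of Ferus (1975) that isometric immersions between unit spheres $\mathbb S^n\to\mathbb S^{2n-1}$ are totally geodesic. The cone in (ii) can be nonlinear: for $d=2$, take the cone over a closed spherical curve of length $2\pi$ other than a great circle.

Liu and Pakzad (2013) prove $C^{1,1/2}$ regularity of flat $W^{2,2}$ hypersurfaces. Jerrard and Pakzad (2014) prove $C^1$ regularity of flat $W^{2,q}$ immersions for $D<2d$ and $q\ge\min\{2(D-d),d\}$. Theorem 1.2 assumes smoothness away from a point, but needs no integrability there and controls all derivatives.

Venkataramani, Witten, Kramer and Geroch (2000) found the threshold $2d$ for confining a flat ball without singularities in a small region. Lemma 2.2 below strengthens their result that some ruling reaches the boundary, and allows a puncture.

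### 1.4. Organization of this paper

Section 2 treats Regime A and Section 3 treats Regime B. Section 4 contains the curved examples.

## 2. Extending flat immersions at isolated singularities

### 2.1. Definitions and known results

Let $F$ be as in Theorem 1.2, with $\nu:=2d-D\ge1$. Since $d\ge2$, the map $F$ is $1$-Lipschitz on $\overline B$. Its second fundamental form is $\beta=\nabla^2F$, and the Gauss equation reads
$$
\langle\beta(X,Y),\beta(Z,W)\rangle=\langle\beta(X,W),\beta(Z,Y)\rangle. \tag{2}
$$
Let $N(y)=\{X:\beta_y(X,\cdot)=0\}$ be the relative nullity space. Let $U\subset B\setminus\{0\}$ be the open dense set where $\dim N$ is locally constant. We use three classical facts. For the first two, see Dajczer and Tojeiro (2019).

- Cartan's inequality $\dim N(y)\ge\nu$ holds everywhere.
- On $U$, the distribution $N$ is smooth and integrable. Its leaves are open subsets of affine subspaces, and $dF$ is constant on each leaf.
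- An upper semicontinuous map from a topological space to the nonempty compact subsets of a metric space is Hausdorff continuous outside a meagre set (Fort, 1951).

For $y\ne0$, define
$$
G(y)=F(y)-dF_y\,y,\qquad K(y)=\{z\in\overline B: F(z)=F(y)+dF_y(z-y)\}.
$$
Then $|G(y)|\le2|y|$, and $0\in K(y)$ exactly when $G(y)=0$.

**Lemma 2.1 (contact sets).** *The set $K(y)$ is compact, convex and contained in $y+N(y)$. If $z\in K(y)$ and $0\notin[y,z]$, then $dF_z=dF_y$. If $y\in U$, then $K(y)$ is a neighbourhood of $y$ in $y+N(y)$. The map $K$ is continuous at a dense set of points of $U$.*

*Proof.* If $z,z'\in K(y)$, then $|F(z)-F(z')|=|z-z'|$. As $F$ is $1$-Lipschitz, it is affine on $[z,z']$. This gives convexity.

With $T=z-y$, it also gives $\beta(T,T)=0$ on $[y,z]\setminus\{0\}$. By (2), $|\beta(T,X)|^2=\langle\beta(T,T),\beta(X,X)\rangle=0$ there. Hence $T\in N(y)$, and $dF$ is constant on the segment if it avoids $0$.

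For $y\in U$, the set $K(y)$ contains the leaf through $y$. Finally, $K$ has closed graph and takes values in the compact set $\overline B$. It is therefore upper semicontinuous, and the theorems of Fort and Baire apply. ∎

### 2.2. Proof of Theorem 1.2

Define the open set
$$
V=\begin{cases}B\setminus\{0\}&\text{if }\nu\ge2,\\ \{y\in B\setminus\{0\}:G(y)\ne0\}&\text{if }\nu=1.\end{cases}
$$
We show that long rulings pass through a dense set of points of $V$. We then carry derivative bounds inward along them.

**Step 1: contact sets reach the boundary.**

**Lemma 2.2.** *Every $y\in V$ lies in the convex hull of $K(y)\cap\partial B$.*

*Proof.* The bounded map $\mathcal T(z)=(dF_z,G(z))$ is constant on leaves. Fix a linear function $\ell$ and put
$$
h_n(z)=\ell(z)-n\,|\mathcal T(z)-\mathcal T(y)|^2 .
$$
This function is affine on leaves. So, at each point of $U$, the quadratic form $\nabla^2h_n$ vanishes on some subspace of dimension $\nu$. By density of $U$ and compactness of the Grassmannian, the same holds at each point of $B\setminus\{0\}$. We claim that
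$$
\ell(y)=h_n(y)\le\max_{\partial B}h_n\qquad\text{for large }n. \tag{3}
$$

Suppose $\nu\ge2$. For $\varepsilon>0$, the function $h_n+\varepsilon\log|z|$ attains its maximum on $\overline B\setminus\{0\}$. At an interior point $z$, the subspace above contains a unit vector orthogonal to $z$. The second derivative in that direction is $\varepsilon/|z|^2>0$. Hence the maximum is attained on $\partial B$, and letting $\varepsilon\downarrow0$ gives (3).

Suppose $\nu=1$. Since $G(z)\to0$ as $z\to0$, we have
$$
\limsup_{z\to0}h_n(z)\le-n|G(y)|^2<h_n(y)
$$
for large $n$. So $h_n+\varepsilon|z|^2$ attains its maximum on $\overline B\setminus\{0\}$. At every interior point it has a positive second derivative in some direction. Again (3) follows.

Let $z_n\in\partial B$ attain the maximum in (3). Then $\ell(z_n)\ge\ell(y)$ and $\mathcal T(z_n)\to\mathcal T(y)$. A limit point $z$ satisfies $\mathcal T(z)=\mathcal T(y)$, so $z\in K(y)\cap\partial B$, and $\ell(z)\ge\ell(y)$. Since $\ell$ was arbitrary, the separation theorem gives the lemma. ∎

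**Step 2: derivatives are rational along rulings.** The matrix $A$ below is essentially the classical splitting tensor of the nullity foliation.

**Lemma 2.3.** *Let $y\in U$ be a continuity point of $K$, and let $T\in N(y)$. Let $I$ be a compact interval with $0$ in its interior, such that the segment $y+IT$ avoids the origin and lies in the relative interior of $K(y)$. Then there are real numbers $\lambda_1,\dots,\lambda_d$ such that $q(s)=\prod_i(1+s\lambda_i)$ has no zero in $I$, and*
$$
\nabla^kF(y+sT)=\frac{P_k(s)}{q(s)^{2k-3}}\qquad(s\in I,\ k\ge2),
$$
*where $P_k$ is a tensor-valued polynomial of degree at most $2dk$.*

*Proof.* For $z$ near $y$, let $T(z)$ be the orthogonal projection of $T$ onto $N(z)$. This field is smooth and constant along leaves. Hence its differential $A$ at $y$ vanishes on $N(y)$.

Choose rotations $O_z$ that carry $N(z)$ to $N(y)$ and tend to the identity as $z\to y$. The convex bodies $O_z(K(z)-z)\subset N(y)$ converge to $K(y)-y$. They therefore eventually contain any given compact subset of its interior in $N(y)$. So, for $z$ near $y$, the segment $z+IT(z)$ lies in $K(z)$, and it avoids the origin. Lemma 2.1 gives
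$$
dF_{z+sT(z)}=dF_z\qquad(z\text{ near }y,\ s\in I). \tag{4}
$$

Differentiating in $z$ at $y$ yields
$$
\beta_{y+sT}(X+sAX,Y)=\beta_y(X,Y). \tag{5}
$$
If $X+sAX=0$, then $X\in N(y)$ by (5), so $AX=0$ and $X=0$. Thus $q(s):=\det(\mathrm{Id}+sA)$ has no zero in $I$.

Next we show that the eigenvalues of $A$ are real. Differentiating (5) at $s=0$ gives $\beta_y(AX,Y)=-\nabla^3F(T,X,Y)$, which is symmetric in $X$ and $Y$. Extend all forms complex-bilinearly, and suppose $AZ=\lambda Z$ with $\lambda\notin\mathbb R$. By symmetry, $(\lambda-\bar\lambda)\beta_y(Z,\bar Z)=0$. For real $W$, equation (2) now gives
$$
\langle\beta_y(Z,W),\overline{\beta_y(Z,W)}\rangle=\langle\beta_y(Z,\bar Z),\beta_y(W,W)\rangle=0 .
$$
So the real and imaginary parts of $Z$ lie in $N(y)$. Then $AZ=0$, and $Z=0$.

Finally, put $E_k(z,s)=(\nabla^kF)(z+sT(z))$ and $J(z,s)=\mathrm{Id}+s\,dT_z$. The chain rule gives
$$
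E_{k+1}=d_zE_k\circ\frac{\operatorname{adj}J}{\det J}.
$$
By (4), $E_1$ does not depend on $s$. So $E_2$ is a polynomial in $s$ of degree at most $d-1$, with coefficients smooth in $z$, divided by $\det J$. Each further step raises the power of $\det J$ by two and the degree of the numerator by at most $2d$. Setting $z=y$ completes the proof. ∎

**Step 3: derivative bounds on $V$.** Put $M_k=\sup_{1/4\le|z|\le1}|\nabla^kF|$. We claim that
$$
|\nabla^kF(y)|\le c(d,k)M_k\qquad(y\in\overline V,\ 0<|y|<\tfrac14,\ k\ge2). \tag{6}
$$
By density, we may assume that $y\in V\cap U$ is a continuity point of $K$.

By Lemma 2.2 and Carathéodory's theorem, $y$ is a convex combination of $d+1$ points of $K(y)\cap\partial B$. One of them, $z_0$, has weight at least $1/(d+1)$. With $T=z_0-y$, it follows that $y+sT\in K(y)$ for $-1/d\le s\le1$. Set
$$
I=\big[-\tfrac1{2d},\tfrac45\big],\qquad I'=\big[\tfrac35,\tfrac45\big].
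$$
Since $y$ is a relative interior point of $K(y)$, so is every point of $y+IT$. Also $|y+sT|\ge s-(1-s)/4\ge1/2$ on $I'$.

If $\nu=1$, then $0\notin K(y)$, so the segment avoids the origin. If $\nu\ge2$, we perturb $T$ slightly within $N(y)$ so that it is not parallel to $y$. In both cases Lemma 2.3 applies, and $1/4\le|y+sT|\le1$ on $I'$.

Each factor $1+s\lambda_i$ is positive on $I$, so $\lambda_i<2d$. Hence $0<q\le(1+2d)^d$ on $I'$, and
$$
|P_k|\le(1+2d)^{d(2k-3)}M_k\quad\text{on }I'.
$$
Lagrange interpolation at $2dk+1$ fixed points of $I'$ now bounds $P_k(0)=\nabla^kF(y)$. This proves (6).

**Step 4: conclusion.** Suppose a smooth function on a punctured ball of dimension $d\ge2$ has all its derivatives bounded. Then each derivative is Lipschitz, so the function extends smoothly. For $\nu\ge2$, this and (6) prove (i).

For (ii), note that $dG_y=-\beta_y(y,\cdot)$. By (6), every derivative of $G$ is bounded on $\overline V\setminus\{0\}$. On the complement of $\overline V$, the map $G$ vanishes identically. Hence $G$ extends smoothly, with $G(0)=0$ and $dG_0=0$. By Taylor's formula,
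$$
H(y)=-\int_0^1s^{-2}G(sy)\,ds
$$
is smooth, with $H(0)=0$ and $dH_0=0$. Since $\frac{d}{ds}\big(F(sy)/s\big)=-s^{-2}G(sy)$, we obtain
$$
C(y):=F(y)-H(y)=\lim_{s\downarrow0}F(sy)/s .
$$
So $C$ is homogeneous and smooth away from $0$. It is isometric because $dC_y=dC_{sy}=dF_{sy}+O(s)$ as $s\downarrow0$. ∎

### 2.3. Proof of Theorem 1.3

Let $\Lambda=\sup_{\overline B}|\nabla^2H|$. For $|\theta|=1$, the unit-speed curve $\zeta(r)=F(r\theta)=rC(\theta)+H(r\theta)$ satisfies $|\zeta''|\le\Lambda$. Therefore
$$
0\le r^2-|F(r\theta)|^2=\frac12\int_0^r\!\!\int_0^r|\zeta'(\sigma)-\zeta'(\sigma')|^2\,d\sigma\,d\sigma'\le\frac{\Lambda^2r^4}{12}.
$$
Together with injectivity, this gives $|F(y)|^2\ge c|y|^2$ on $\overline B$ for some $c>0$. Hence
$$
0\le e^{-|F(y)|^2/t}-e^{-|y|^2/t}\le\frac{\Lambda^2|y|^4}{12\,t}\,e^{-c|y|^2/t}.
$$
As $f(0)-f(y)=O(|y|)$, replacing $|F(y)|$ by $|y|$ changes $L_tf(0)$ by $O(\sqrt t)$. For the Euclidean kernel, (1) follows from Taylor's formula and $\int w_iw_je^{-|w|^2}dw=\frac12\pi^{d/2}\delta_{ij}$. This proves (i).

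For (ii), substitute $y=\sqrt t\,w$. We have $F(\sqrt t\,w)/\sqrt t\to C(w)$ and $|C(w)|=|dC_w\,w|=|w|$. By dominated convergence,
$$
\sqrt t\,L_t(\varphi\circ F)(0)\to-p(0)\int_{\mathbb R^d}e^{-|w|^2}\langle\nabla\varphi(0),C(w)\rangle\,dw .
$$
Polar coordinates give the stated value.

If $F$ is smooth at $0$, then $C=dF_0$ and $m=0$. Conversely, suppose $m=0$. On $\mathbb S^{d-1}$ we have $|\nabla_{\mathbb S}C|^2=d-1=(d-1)|C|^2$. So $C$ attains equality in the Poincaré inequality on the sphere. Its components are then linear, and $F=C+H$ is smooth. ∎

## 3. Non-extension in ambient dimension $2d$ and blow-up of graph Laplacians

### 3.1. Inversion of isometric immersions

A product of $d$ unit-speed plane curves is a flat immersion in $\mathbb R^{2d}$, as in Venkataramani et al. (2000, Theorem 1). A singular point of one curve would make the product singular along a whole hyperplane. We therefore take smooth curves and bring the point at infinity to the origin.

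The transformation that does this is the inversion in the quadratic form $|u|^2-|v|^2$, applied to the graph of the immersion. The idea is classical: for pairs of isometric surfaces it goes back to Darboux (1896).

**Lemma 3.1 (inversion).** *Let $d\geq1$, let $\Omega\subset\mathbb R^d$ be open, and let $\Phi:\Omega\to\mathbb R^D$ be a smooth isometric immersion with $\psi(u):=|u|^2-|\Phi(u)|^2>0$. Then $\iota(u)=u/\psi(u)$ is a local diffeomorphism, and $|\iota|$ has negative derivative along rays from the origin. If $\iota$ is injective, then*
$$
F=(\Phi/\psi)\circ\iota^{-1}
$$
*is an isometric immersion. For $y=\iota(u)$, it satisfies*
$$
\frac{|F(y)|}{|y|}=\frac{|\Phi(u)|}{|u|}<1,\qquad |u|\ge\frac1{|y|}. \tag{7}
$$

*Proof.* Since $|d\Phi_u\,u|=|u|>|\Phi(u)|$, we have
$$
\langle u,\nabla\psi\rangle-\psi=|d\Phi_u\,u-\Phi(u)|^2>0 .
$$
So $r/\psi(r\theta)$ has negative derivative in $r$. As $\iota$ preserves directions, it is a local diffeomorphism. With $\mu=1/\psi$, the two pulled-back metrics differ by
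$$
|d(\mu u)|^2-|d(\mu\Phi)|^2=\psi\,(d\mu)^2+\mu\,d\mu\,d\psi=d\mu\;d(\mu\psi)=0 .
$$
Finally, (7) follows from the definitions and $0<\psi\le|u|^2$. ∎

To check injectivity of $F$, observe that if $F(\iota(u))=F(\iota(u'))$, then, after possibly exchanging $u$ and $u'$,
$$
\Phi(u')=\lambda\Phi(u),\qquad \psi(u')=\lambda\psi(u)\qquad\text{for some }\lambda\ge1. \tag{8}
$$
Below we identify $\mathbb R^2$ with $\mathbb C$.

### 3.2. Proof of Theorem 1.4

**Step 1: a curve whose two ends spiral into the origin.** Let $\chi:\mathbb R\to[-\pi/2,\pi/2]$ be smooth, odd, integrable, positive on $(0,\infty)$, and equal to $\pi/2$ on $[1,2]$. Put
$$
R(s)=\int_s^\infty\sin\chi(\sigma)\,d\sigma .
$$
Then $R$ is even, positive, strictly decreasing in $|s|$, and at least $1$ on $[-1,1]$. By choosing $\chi$ small on $[3,\infty)$, we can make $R$ smaller there than any given positive nonincreasing function.

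Define $\phi$ by $\phi(0)=0$ and $\phi'=\pm(\cos\chi)/R$, with the plus sign for $s>-3/2$ and the minus sign otherwise. It is smooth because $\cos\chi$ vanishes near $-3/2$. The curve $\gamma=Re^{i\phi}$ has unit speed. It is injective: $\gamma(s)=\gamma(s')$ forces $s'=\pm s$, while for $s>0$,
$$
\phi(s)-\phi(-s)=2\int_0^{\min(s,1)}\frac{\cos\chi}{R}\,d\sigma\in(0,2].
$$

**Step 2: the embedding.** Let $\Phi(u)=(\gamma(u_1),\dots,\gamma(u_d))$, so that
$$
\psi(u)=\sum_j\big(u_j^2-R(u_j)^2\big).
$$
This function is strictly increasing in each $|u_j|$, is negative at $0$, and equals $|u|^2+O(1)$. Hence $\Omega=\{\psi>0\}$ meets each ray in a half-line, along which $|\iota|$ decreases from $\infty$ to $0$. So $\iota:\Omega\to\mathbb R^d\setminus\{0\}$ is a diffeomorphism. Lemma 3.1 gives an isometric immersion $F:\mathbb R^d\setminus\{0\}\to\mathbb R^{2d}$ with $0<|F(y)|<|y|$.

Suppose (8) holds. Then $R(u_j')\ge R(u_j)$, so $|u_j'|\le|u_j|$ for every $j$. Thus $\psi(u')\le\psi(u)$, which forces $\lambda=1$. Since $\gamma$ is injective, $u=u'$. Setting $F(0)=0$ gives a flat admissible embedding.

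**Step 3: the lower bound.** Let $\Sigma=\{y\in B:|y_j|\ge|y|/(2\sqrt d)\text{ for all }j\}$. By (7),
$$
|F(y)|\le|\Phi(u)|\le\sqrt d\;R\Big(\frac1{2\sqrt d\,|y|}\Big)\qquad(y\in\Sigma\setminus\{0\}).
$$
Put $a=e^{-1}\int_\Sigma|y|^2p\,dy>0$, which depends only on $d$. After enlarging $\omega$ near $0$, we may assume it is continuous and strictly increasing, still with limit $0$. Put $\rho(t)=(\omega(t)/a)^{1/(d+2)}$. By Step 1, we can choose $\chi$ so that
$$
\sqrt d\;R\Big(\frac1{2\sqrt d\,\rho(t)}\Big)\le\sqrt t\qquad\text{for all small }t .
$$
Then $|F|^2\le t$ on $\rho(t)\Sigma$. The integrand of $L_tf(0)$ has constant sign, so
$$
|L_tf(0)|\ge t^{-d/2-1}e^{-1}\int_{\rho(t)\Sigma}|y|^2p\,dy=\omega(t)\,t^{-d/2-1}.
$$
∎

### 3.3. Proof of Theorem 1.5

**Step 1: a symmetric curve.** Let $\gamma$ be the arclength parametrization, with $\gamma(0)=0$, of
$$
\tau\mapsto\tau\exp\big(\tfrac i2\log(1+\tau^2)\big).
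$$
This curve is injective. Its speed in $\tau$ tends to $\sqrt2$, so $|\gamma(s)|^2/s^2\to1/2$ as $|s|\to\infty$. Moreover,
$$
\gamma(s')=\lambda\gamma(s),\quad 1<\lambda\le e^\pi\quad\Longrightarrow\quad s=s'=0. \tag{9}
$$
Indeed, otherwise $|\tau'|=\lambda|\tau|>0$. The number $\frac12\log\frac{1+\lambda^2\tau^2}{1+\tau^2}$ would then be a multiple of $\pi$ lying in $(0,\log\lambda)$.

**Step 2: an asymmetric curve.** Consider the graph $\xi+ia_\pm\xi^2\sin(1/\xi)$, where $\pm$ is the sign of $\xi$. Let $\eta(\tau)$ be its parametrization by signed arclength from the origin. As $\tau\to0^\pm$,
$$
\frac{|\tau|}{|\eta(\tau)|}\to\frac1{2\pi}\int_0^{2\pi}\sqrt{1+a_\pm^2\cos^2\sigma}\,d\sigma .
$$
Choose $a_\pm$ so that $|\eta|^2/\tau^2$ tends to $3/4$ from the right and to $1/2$ from the left.

Apply Lemma 3.1 in dimension one to $\eta$ on a small punctured interval. This gives a unit-speed curve $\gamma_1(s)$, defined for $|s|\ge s_0$, with the following properties:

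- $|\gamma_1(s)|<|s|$, and $\operatorname{Re}\gamma_1(s)$ has the sign of $s$;
- $|\gamma_1(s)|^2/s^2$ tends to $3/4$ at $+\infty$ and to $1/2$ at $-\infty$;
- the map $s\mapsto\gamma_1(s)/(s^2-|\gamma_1(s)|^2)$ is injective on $\{|s|\ge s_0\}$, because its value is $\eta(\tau)$.

Extend $\gamma_1$ to a smooth unit-speed curve on $\mathbb R$, allowing self-intersections, so that $\gamma_1(s)=s$ near $0$ and $\operatorname{Re}\gamma_1(s)$ always has the sign of $s$. To do so, join $0$ to $\gamma_1(\pm s_0)$ within the corresponding half-plane by a straight segment, modified near its ends to fit smoothly. Since $|\gamma_1(\pm s_0)|<s_0$, this arc can be taken shorter than $s_0$. Then add oscillations of small amplitude, raising their frequency until the length is exactly $s_0$.

**Step 3: the embedding.** Let $\Phi(u)=(\gamma_1(u_1),\gamma(u_2),\dots,\gamma(u_d))$. As $|u|\to\infty$,
$$
|\Phi(u)|^2=Q(u)+o(|u|^2),\qquad Q(u):=\tfrac12|u|^2+\tfrac14\max(u_1,0)^2 .
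$$
Choose $r_0\ge s_0$ so that $1/4\le\psi/|\Phi|^2\le2$ for $|u|\ge r_0$. By Lemma 3.1, $\iota$ maps $\Omega=\{|u|>r_0\}$ diffeomorphically onto a punctured neighbourhood of $0$. By (7), the resulting isometric immersion $F$ does not vanish, and
$$
|F(y)|^2=Q(y)+o(|y|^2)\qquad(y\to0). \tag{10}
$$

Suppose (8) holds. Then
$$
\lambda=\frac{\psi(u)/|\Phi(u)|^2}{\psi(u')/|\Phi(u')|^2}\le8<e^\pi .
$$
If $\lambda>1$, then (9) places $u$ and $u'$ on the first axis. The third property of $\gamma_1$ gives $u=u'$, a contradiction. So $\lambda=1$. Then $u_j=u_j'$ for $j\ge2$ and $|u|=|u'|$, so $u_1'=\pm u_1$. The sign of $\operatorname{Re}\gamma_1$ gives $u_1'=u_1$.

Thus $F$ is injective. Replace it by $F(\varepsilon y)/\varepsilon$ with $\varepsilon$ small. This gives a flat admissible embedding that satisfies (10) and $|F(y)|\ge|y|/2$.

**Step 4: the limit.** Substitute $y=\sqrt t\,w$. Dominated convergence gives
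$$
\sqrt t\,L_tf(0)\to-p(0)\int_{\mathbb R^d}e^{-Q(w)}\langle\nabla f(0),w\rangle\,dw=-p(0)\,\partial_1f(0)\,(2\pi)^{(d-1)/2}\big(\tfrac23-1\big).
$$
∎

## 4. Examples with curved metrics

Write $y=(s,z)\in\mathbb R\times\mathbb R^{d-1}$.

### 4.1. A hypersurface: proof of Theorem 1.6(i)

We start from a cylinder over a $C^{1,b}$ curve and smooth its crease everywhere except at one point.

**Step 1: a scale of function spaces.** Let $\delta(z)=e^{-1/|z|^2}$, with $\delta(0)=0$, and let $\varrho=|s|+\delta(z)$. Let $S^a$ be the space of smooth functions $h$ on $[-1,1]^d\setminus\{0\}$ such that
$$
\partial_s^k\partial_z^\mu h=O(\varrho^{\,a-k-\varepsilon})\qquad\text{for all }k,\ \mu\text{ and }\varepsilon>0 .
$$
Then $S^aS^{a'}\subset S^{a+a'}$, $\partial_zS^a\subset S^a$ and $\partial_sS^a\subset S^{a-1}$. For $a>0$, differentiation under the integral sign shows that $h\mapsto\int_0^sh(\sigma,z)\,d\sigma$ maps $S^a$ into $S^{a+1}$.

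Also $S^{2+2b}\subset C^{2,\alpha}$. Indeed, derivatives of order at most two tend to $0$ at the origin. Since $\alpha<2b$, each second derivative $h_2$ satisfies $\partial_zh_2=O(1)$ and $\partial_sh_2=O(|s|^{\alpha-1})$.

**Step 2: the embedding and its metric.** With arguments taken in $[0,\pi]$, put
$$
\vartheta(s,z)=\operatorname{Re}\big(s+i\delta(z)\big)^b,\qquad \gamma(s,z)=\int_0^se^{i\vartheta(\sigma,z)}\,d\sigma .
$$
Since $\partial^\mu\delta=O(\delta^{1-\varepsilon})$, we have $\vartheta\in S^b$ and $\gamma-s\in S^{1+b}$.

Write $\partial_j=\partial_{z_j}$, and let $n_j=\langle\partial_s\gamma,\partial_j\gamma\rangle$. This function vanishes at $s=0$. Because $|\partial_s\gamma|=1$,
$$
\partial_sn_j=\langle\partial_s^2\gamma,\partial_j\gamma\rangle\in S^{2b}.
$$
Hence $n_j\in S^{1+2b}$ and $v_j:=\int_0^sn_j\,d\sigma\in S^{2+2b}$. Define
$$
F(s,z)=\big(\gamma(s,z),\,z-v(s,z)\big)\in\mathbb C\times\mathbb R^{d-1}.
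$$
This map is $C^1$, is smooth away from $0$, and has injective differential at $0$. It is therefore an embedding near $0$. Its metric is
$$
g_{ss}=1+|n|^2,\qquad g_{sj}=\langle n,\partial_jv\rangle,\qquad g_{ij}=\langle\partial_i\gamma,\partial_j\gamma\rangle+\langle e_i-\partial_iv,\,e_j-\partial_jv\rangle .
$$
Thus $g-\mathrm{Id}\in S^{2+2b}$. In particular, $g\in C^{2,\alpha}$ and $d\mathrm{vol}_g=(1+O(|y|^2))\,dy$.

**Step 3: chords.** We have $\vartheta(s,0)=s^b$ for $s>0$ and $\vartheta(s,0)=\cos(\pi b)|s|^b$ for $s<0$. With $\pm$ the sign of $s$, it follows that
$$
|\gamma(s,0)|^2=\int_0^s\!\!\int_0^s\cos\big(\vartheta(\sigma,0)-\vartheta(\sigma',0)\big)\,d\sigma\,d\sigma'=s^2-k_\pm|s|^{2+2b}+O(|s|^{2+4b}),
$$
where
$$
k_+=\frac12\int_0^1\!\!\int_0^1(\sigma^b-\sigma'^{\,b})^2\,d\sigma\,d\sigma'>0,\qquad k_-=k_+\cos^2(\pi b)<k_+ .
$$
Moreover $|\vartheta(s,z)-\vartheta(s,0)|\le\delta(z)^b$, which vanishes to infinite order at $z=0$. Also $|z-v|^2=|z|^2+O(|y|^3)$. As $b<1/2$, we obtain
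$$
|F(y)|^2=|y|^2-k_\pm|s|^{2+2b}+o(|y|^{2+2b}).
$$
Replacing $F$ by $F(\varepsilon y)/\varepsilon$ makes it admissible and multiplies both $k_\pm$ by $\varepsilon^{2b}$. We keep the same notation.

**Step 4: the limit.** Substitute $y=\sqrt t\,w$, and use that $w_1e^{-|w|^2}$ has integral zero over balls centred at the origin. Then
$$
L_tf(0)=-\frac p{\sqrt t}\int_{B/\sqrt t}w_1\Big(e^{-|F(\sqrt t w)|^2/t}-e^{-|w|^2}\Big)dw+O(\sqrt t).
$$
After division by $t^b$, the bracket tends to $k_\pm|w_1|^{2+2b}e^{-|w|^2}$. It is dominated by a multiple of $|w|^{2+2b}e^{-c|w|^2}$ for some $c>0$. Therefore
$$
t^{1/2-b}L_tf(0)\to-p\,(k_+-k_-)\int_{\{w_1>0\}}w_1^{3+2b}e^{-|w|^2}dw<0.
$$
∎

### 4.2. An analytic metric: proof of Theorem 1.6(ii)

Let $F_0$ be the embedding of the disc in $\mathbb R^4$ constructed in Section 3.3 for $d=2$. Near the origin, put
$$
F(s,z)=\big(F_0(s,|z|^2),\,z\big)\in\mathbb R^{d+3}.
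$$
This map is continuous, injective and smooth away from $0$. It induces the real-analytic metric $ds^2+|dz|^2+4\langle z,dz\rangle^2$, so it is admissible after rescaling. By (10),
$$
|F(y)|^2=\tfrac12s^2+\tfrac14\max(s,0)^2+|z|^2+o(|y|^2).
$$
Dominated convergence, as in Step 4 of Section 3.3, gives $\sqrt t\,L_tf(0)\to\frac13\pi^{(d-1)/2}p\ne0$. ∎
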